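# Shortest Path Problems with Node Failures and Repeated Nodes

Claude

*Autonomous unpublished manuscript*

In the Probabilistic Shortest Path Problem (PSPP), a sequence of nodes from $s$ to $t$ is chosen in advance, and the nodes that fail are skipped. We ask how much it matters whether the sequence may list a node more than once. Lengths are positive, $\Delta$ is the ratio of the largest to the smallest, and the probability law treats the $n$ unreliable nodes symmetrically. If repetitions are forbidden, the problem is NP-hard with a single failure, a case that had been reported to be polynomial. For at most $k$ failures, $k$ fixed, we find a path within any factor $\rho\ge1$ of the optimum in time $2^{O(\Delta/(n\rho))}$ times a polynomial, and we show that the order of this exponent is best possible under the Exponential Time Hypothesis. Under that hypothesis, polynomial solvability therefore ends at $\Delta=\Theta(n\log n)$. If repetitions are allowed, nodes fail independently with a fixed rational probability, and lengths are written in binary, the problem is PSPACE-complete. It is then PSPACE-hard to approximate within $2^{n^{1-\delta}}$ for any $\delta>0$, and on some instances every near-optimal sequence has $2^{\Omega(\sqrt n)}$ entries.

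## 1. INTRODUCTION

In a priori optimization, one solution is computed before the random data are known and is then adapted to each outcome by a simple rule (see [2]). For routing problems, the solution is a sequence of nodes and the rule is to skip those that are absent. Much of the literature concerns tours under the triangle inequality (see [16] for the symmetric case and [4] for the asymmetric one). In that setting there is no reason to list a node twice, since deleting the second occurrence never lengthens the trip.

The PSPP of Jaillet [11] is different. It is of interest only when the triangle inequality fails, since otherwise the arc $(s,t)$ is optimal. A node in the sequence then has two uses: it is a place to pass through, and it is a place to go when a neighboring entry fails. One node may be needed for the second purpose at several points of the trip. It is thus natural to ask what is gained by listing a node more than once, and how hard the problem is with and without this freedom. To our knowledge, this question has not been studied.

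In this paper, we answer it in terms of $\lambda=\varepsilon\Delta$, where $\varepsilon$ is the failure probability of a node. Section 2 deals with sequences without repetitions and assumes $\varepsilon\le1/4$. We show that repetitions gain nothing when $\lambda\le 1$, and that beyond this value the largest possible gain is a factor of order $\lambda$. For a bounded number of failures, we then show that a $\rho$-approximation takes time $2^{\Theta(\lambda/\rho)}$ up to polynomial factors. The lower bound assumes the Exponential Time Hypothesis (ETH), and $\rho=1$ is included. Section 3 shows that, with repetitions, independent failures, and lengths in binary, the problem is PSPACE-complete. Section 4 discusses the consequences.

## 2. A PRIORI PATHS

### 2.1. Introduction

Jaillet [11] shows that the PSPP is NP-hard for independent failures. His Theorems 2 and 3 state that it is polynomial when the number of failures is bounded, with time $O(n^3)$ for one failure. The method is to find a shortest path in an auxiliary network whose nodes are tuples of consecutive entries. However, a path without repeated tuples may repeat an original node, whereas the expected length formula and the NP-hardness argument of [11] are for paths with distinct nodes. The correspondence asserted in Lemma 1 of [11] fails for this reason. We determine below the range of lengths in which the polynomial-time conclusion survives.

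Hu and Sotirov [8] found the same difficulty in an algorithm for the adjacent quadratic shortest path problem, which is NP-hard to approximate on digraphs with cycles [8, 14]. There the cost of each pair of adjacent arcs is chosen freely. In the PSPP it is dictated by the arc lengths, and our lower bounds hold when these are symmetric and take two values.

Our procedure relaxes the requirement of distinct nodes by forbidding only short cycles, a familiar device in vehicle routing (see [10]). Fluschnik, Kellerhals, and Renken [5] find walks that repeat no color within $h$ steps in time $2^{O(h\log h)}$ times a polynomial, and they prove this optimal under ETH. We avoid the logarithm by optimizing over an intermediate class of sequences, using the color-coding method of Alon, Yuster, and Zwick [1].

### 2.2. Notation and Assumptions

We keep the terminology of [11]. The network is complete and directed, with node set $N$. There are $m\ge2$ *black* nodes, including $s$ and $t$, which never fail, and $n$ *white* nodes, which may fail. The law is *node invariant*: sets of white nodes of equal size are equally likely to be the set of failed nodes. We write $\varepsilon$ for the probability that a given white node fails.

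Arc lengths are positive rationals, scaled so that the smallest is 1. The largest is $\Delta$, and we put $d(v,v)=0$ and
$$\lambda=\varepsilon\Delta .$$
If at most $k$ nodes fail, then $\varepsilon\le k/n$. In particular, the condition $\varepsilon\le1/4$ used below holds as soon as $n\ge4k$.

A *route* is a sequence $c=(v_0,\dots,v_r)$ with $v_0=s$, $v_r=t$, and all other entries in $N\setminus\{s,t\}$. In each outcome, every occurrence of a failed node is deleted, and $L_c$ is the length of what remains. Merging equal consecutive entries does not change $L_c$, so we assume that consecutive entries differ.

A *path* is a route whose entries are distinct. A route is *$h$-spaced* if any two positions holding the same node differ by at least $h$. Every route is 2-spaced.

**Problem PSPP:** Given the network and the law, find a path $c$ for which $E[L_c]$ is smallest.

We denote this smallest value by $\mathrm{OPT}_{\rm path}$ and the corresponding value over all routes by $\mathrm{OPT}_{\rm route}$. The latter is attained, by Lemma 3 below. Upper bounds on time count arithmetic operations, which are performed on numbers of polynomial size.

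### 2.3. What Is Gained by Repeating a Node

#### 2.3.1. The Expected Length of a Route and an Example

The traveler moves directly from position $i$ to position $j$ exactly when both entries work and all entries between them fail. Hence,
$$E[L_c]=\sum_{0\le i<j\le r}d(v_i,v_j)\Pr(v_i,v_j\text{ work and }v_{i+1},\dots,v_{j-1}\text{ fail}).\tag{1}$$

Call an instance *elementary* if $m=2$, $n\ge4$, exactly one white node fails, and the lengths are symmetric with values in $\{1,\Delta\}$. For such an instance $\lambda=\Delta/n$. Let $H$ be the graph formed by the pairs of length 1. A route is *good* if any two entries that are one or two positions apart are adjacent in $H$. On a path, each such pair is traversed with probability at least $1/n$. Therefore,
$$\text{every path that is not good has }E[L_c]\ge\lambda.\tag{2}$$

**Result 1.** *For every $n\ge5$ and $\Delta>1$, there is an elementary instance with $\mathrm{OPT}_{\rm route}\le7$ and $\mathrm{OPT}_{\rm path}\ge\lambda$.*

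*Proof.* Let $H$ consist of the pairs that are one or two positions apart in
$$c=(s,1,2,3,4,5,1,t).$$
Whichever node fails, $c$ uses only arcs of length 1, so $L_c\le7$. The neighbors of $s$ in $H$ are 1 and 2, and those of $t$ are 1 and 5. A good path must therefore have $\{1,2\}$ as its first two intermediate nodes and $\{1,5\}$ as its last two. Since node 1 occurs once, the path is $(s,2,1,5,t)$. But 2 and 5 are not adjacent. No path is good, and (2) applies. ■

For $n=5$, the auxiliary network of [11] contains the path
$$s,\ (1,2),\ (2,3),\ (3,4),\ (4,5),\ (5,1),\ t$$
of length $29/5$. With $\Delta=30$, every a priori path has expected length at least 6.

#### 2.3.2. Removing the Repetitions

**Theorem 1.** *Suppose that $\varepsilon\le1/4$. From any $h$-spaced route $c$, $h\ge2$, one obtains in linear time a path $c'$ with*
$$E[L_{c'}]\le\max\{1,\,2\lambda/h\}\,E[L_c].$$

*Proof.* We erase loops in the usual way. Put $a_0=0$, let $b_i$ be the last position holding the node $u_i=v_{a_i}$, and put $a_{i+1}=b_i+1$ until $t$ is reached. The nodes $u_0,u_1,\dots$ form a path $c'$. Let
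$$J=\{i:b_i>a_i\},\qquad \Lambda=\sum_{i\in J}(b_i-a_i).$$
Since $c$ is $h$-spaced, $\Lambda\ge h|J|$.

Let $Z$ be the number of $i\in J$ for which $u_i$ fails. Let $Y$ be the number of positions $x$ such that $a_i\le x<b_i$ for some $i$ and both $v_x$ and $v_{x+1}$ work.

Fix an outcome, and consider an arc $(u_i,u_j)$ traversed by $c'$. There are two cases:

1. None of $i+1,\dots,j-1$ is in $J$. The entries of $c$ between positions $b_i$ and $a_j$ are then exactly $u_{i+1},\dots,u_{j-1}$. Thus $c$ traverses the same arc, starting at position $b_i$.
2. One of these indices is in $J$. The arc has length at most $\Delta$ and skips a node counted by $Z$. Different arcs skip different nodes.

In addition, $c$ traverses the $Y$ arcs $(v_x,v_{x+1})$ counted above. Each has length at least 1, and none starts at a position $b_i$. Hence,
$$Y\le L_c\qquad\text{and}\qquad L_{c'}\le (L_c-Y)+\Delta Z.$$
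Now $E[Y]\ge(1-2\varepsilon)\Lambda\ge\Lambda/2$ and $E[Z]\le\varepsilon\Lambda/h$. It follows that
$$E[L_{c'}]\le E[L_c-Y]+(2\lambda/h)E[Y].$$
Both expectations on the right are nonnegative and their sum is $E[L_c]$, which gives the theorem. ■

**Remarks:**

1. Taking $h=2$ gives $\mathrm{OPT}_{\rm path}\le\max\{1,\lambda\}\,\mathrm{OPT}_{\rm route}$. By Result 1, this is tight up to a constant factor.
2. For one failure and $m=2$, the auxiliary network of [11] optimizes over 3-spaced routes. It therefore gives the correct value of $\mathrm{OPT}_{\rm path}$ when $n\ge4$ and $\lambda\le3/2$.

### 2.4. Exact and Approximate Procedures

Fix $k\ge1$, and let $T(c)$ be the sum of the terms of (1) with $j-i\le k+1$. The terms of $T(c)$ with a given $j$ depend only on $v_j$ and on the at most $k+1$ entries before it.

We use the following result of Naor, Schulman, and Srinivasan [13]. In time $2^{O(h)}|N|\log|N|$, one can construct a family $\mathcal F$ of $2^{O(h)}\log|N|$ maps $N\to\{1,\dots,2h\}$ such that, for every set of at most $2h$ nodes, some member of $\mathcal F$ is injective on that set.

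**Lemma 1.** *For fixed $k$ and any $h\ge2$, one can find in time $2^{O(h)}|N|^{k+2}\log^3|N|$ an $h$-spaced route $c$ such that $T(c)\le T(c^*)$ for every path $c^*$.*

*Proof.* Cut the positions of a route into consecutive blocks $B_0,B_1,\dots$ of size $h$, the last one possibly shorter. A *labeling* assigns a map $f_i\in\mathcal F$ to each block so that the colors $f_i(v_x)$, $x\in B_i\cup B_{i+1}$, are all different. (After the last block, take $B_{i+1}$ empty.) Every path has a labeling. Every labeled route is $h$-spaced, because two positions less than $h$ apart lie in one block or in consecutive blocks. It is thus enough to minimize $T$ over labeled routes.

We build a network whose nodes are states. At a position in block $B_i$, the state records:

- the last $k+1$ entries, or all entries if there are fewer;
- the map $f_i$ and the set $C$ of its colors on the part of $B_i$ read so far;
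- if $i>0$, the map $f_{i-1}$ and the set $C'$ of its colors on $B_{i-1}$ and on the part of $B_i$ read so far.

An arc appends a node $v\ne s$. Its length is the sum of the terms of $T$ that end at the new position. There are two kinds of arcs:

- If $|C|<h$, we require $f_i(v)\notin C$ and, when $i>0$, $f_{i-1}(v)\notin C'$. These colors are added to their sets.
- If $|C|=h$, we require $f_i(v)\notin C$ and choose any $f_{i+1}\in\mathcal F$. The new state holds $f_i$ with the set $C\cup\{f_i(v)\}$ and $f_{i+1}$ with the set $\{f_{i+1}(v)\}$.

The initial states describe the sequence $(s)$ with any $f_0$. The final states have last entry $t$ and no outgoing arcs. Walks from initial to final states are exactly the labeled routes, and the length of a walk is the value of $T$.

There are $O(|N|^{k+1}|\mathcal F|^2\,16^h)$ states, each with at most $|N||\mathcal F|$ outgoing arcs of nonnegative length. Dijkstra's algorithm with Fibonacci heaps gives the stated time. ■

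We can now give the main procedure.

**Theorem 2.** *Fix $k\ge1$. Consider a node invariant PSPP with $\varepsilon\le1/4$, and let $\eta$ be the probability that $k+1$ given white nodes all fail ($\eta=0$ if $n\le k$). For any $\rho\ge1$, one can find a path of expected length at most*
$$\rho\,(1+2\eta\Delta)\,\mathrm{OPT}_{\rm path}$$
*in time $2^{O(1+\lambda/\rho)}|N|^{k+2}\log^3|N|$. In particular, if at most $k$ nodes fail, the path is within a factor $\rho$ of the optimum, and it is optimal when $\rho=1$.*

*Proof.* Let $h=\max\{k+1,\lceil2\lambda/\rho\rceil\}$, and let $c$ be the route of Lemma 1.

For a given $j$, the terms of (1) omitted from $T(c)$ belong to disjoint events. Each of these events requires the failure of $v_{j-k-1},\dots,v_{j-1}$, which are $k+1$ distinct nodes. The omitted terms therefore total at most $\eta\Delta$. The term with $i=j-1$ is kept and is at least $1-2\varepsilon\ge1/2$. For an optimal path $c^*$, we obtain
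$$E[L_c]\le(1+2\eta\Delta)T(c)\le(1+2\eta\Delta)T(c^*)\le(1+2\eta\Delta)\,\mathrm{OPT}_{\rm path}.$$
Since $2\lambda/h\le\rho$, Theorem 1 turns $c$ into the required path. ■

**Remark.** The conclusion of [11] suggests using bounded-failure procedures as heuristics when failures are independent and rare. In that case $\eta\Delta\le\lambda\varepsilon^k$. If $\varepsilon\le n^{-a}$ for a fixed $a>0$ and $\lambda=O(\log n)$, Theorem 2 gives relative error $O(n^{-ak}\log n)$ in polynomial time, for every fixed $k$.

### 2.5. The Complexity of a Single Failure

We now show that elementary instances already require the exponent of Theorem 2. The reduction follows the classical use of forbidden pairs of nodes [7], with a chain of variable and clause branches as in, for example, [5]. The task here is to enforce these pairs by symmetric lengths alone.

**Lemma 2.** *Given a 3-SAT formula with $\sigma$ clauses and integers $n\ge105\sigma$ and $\Delta>1$, one can construct, in time polynomial in $n$ and $\log\Delta$, an elementary instance with these values of $n$ and $\Delta$ such that:*

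- *if the formula is satisfiable, then $\mathrm{OPT}_{\rm path}\le105\sigma$;*
- *otherwise, $\mathrm{OPT}_{\rm path}\ge\lambda$.*

*Proof.* We first build an undirected graph $F$ as a chain of *stages*, one for each variable that occurs and one for each clause. Consecutive stages share a junction. The first junction is $s$ and the last is $t$. Each stage joins its two junctions by internally disjoint *branches*. A variable has one branch for each truth value, and a clause has one branch for each of its three literals.

Every occurrence of a literal receives two marked vertices, called *twins*. One lies on its clause branch. The other lies on the variable branch that makes the literal false. A branch with $l$ marks has $7(l+1)$ edges, and its marks are at distances $7,14,\dots,7l$ from its start. There are at most $9\sigma$ branches and $6\sigma$ marks, so $F$ has at most $105\sigma$ edges and at most as many vertices.

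Let $F^2$ join the vertices that are at distance 1 or 2 in $F$. Form $H$ from $F^2$ by identifying each pair of twins and adding isolated vertices until there are $n+2$ vertices. All except $s$ and $t$ are white. Give length 1 to the edges of $H$ and length $\Delta$ to the other pairs.

Suppose that the formula is satisfiable. Follow in $F$ the branches of a satisfying assignment and, in each clause, the branch of a true literal. This path contains no pair of twins, so its image in $H$ is a good path. Its length is at most $105\sigma$ in every outcome.

For the converse, by (2), it is enough to derive a satisfying assignment from a good path $c$.

Distinct marks are at distance at least 7 in $F$, hence at least 4 in $F^2$. Each edge of $H$ therefore comes from exactly one edge of $F^2$. Each triangle of $H$ comes from a triangle of $F^2$, since otherwise two twins would be at distance at most 3 in $F^2$. The path $c$ has at least three entries, because $s$ and $t$ are not adjacent. Its consecutive triples are triangles, and successive ones share an edge. Thus $c$ is the image of a sequence $\hat c$ of vertices of $F$ in which any three consecutive entries form a triangle of $F^2$. Since $c$ is a path, $\hat c$ contains no pair of twins.

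Call a branch *full* if all its marks occur in $\hat c$. We claim that every stage has a full branch. If some stage has none, choose on each of its branches a mark that is missing from $\hat c$. Deleting these marks separates $s$ from $t$ in $F$, so two consecutive entries $u,w$ of $\hat c$ lie in different components. As their distance in $F$ is at most 2, they are the two neighbors of a deleted mark $x$. The only other vertex within distance 2 of both $u$ and $w$ is $x$. But $u$ and $w$ belong to a triple of consecutive entries, so $x$ occurs in $\hat c$, a contradiction.

Give each variable the value of one of its full branches. In each clause, take a literal whose branch is full. Its mark occurs in $\hat c$, so the twin does not, and the variable branch that makes this literal false is not full. The literal is therefore true. ■

ETH asserts that, for some $\gamma>0$, 3-SAT cannot be solved in time $O(2^{\gamma x})$, where $x$ is the number of variables. By the sparsification lemma, it excludes time $2^{o(\sigma)}$ for formulas with $\sigma$ clauses [9]. Below, $\rho(n)$ and $\Delta(n)$ are positive integer functions computable in time polynomial in $n$.

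**Theorem 3.** *The following hold for the PSPP on elementary instances.*

*(a) For every fixed $\delta>0$, the problem is NP-hard with $\Delta\le n^{1+\delta}$. With $\Delta$ unrestricted, it is NP-hard to approximate within $2^{n^a}$ for every fixed integer $a$.*

*(b) Under ETH, no algorithm finds a $\rho(n)$-approximate path in time $2^{o(\lambda/\rho(n))}$ times a polynomial in the input size.*

*(c) Under ETH, if $\Delta(n)/(\rho(n)\,n\log n)\to\infty$, no polynomial algorithm finds a $\rho(n)$-approximate path on the instances with $\Delta=\Delta(n)$.*

*Proof.* Suppose that the parameters in Lemma 2 satisfy
$$\Delta/(n\rho)>105\sigma.\tag{3}$$
A $\rho$-approximate path then has expected length below $\lambda$ if and only if the formula is satisfiable. This can be checked by (1).

For the first claim of (a), take $\rho=1$, $n=(105\sigma+1)^{\lceil1/\delta\rceil}$, and $\Delta=n(105\sigma+1)$.

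For the second claim of (a) and for (b), take $n=105\sigma$ and $\Delta=n\rho(n)(105\sigma+1)$, with $\rho(n)=2^{n^a}$ in the case of (a). The instance has size polynomial in $\sigma$, and $\lambda/\rho(n)=105\sigma+1$. An algorithm as in (b) would decide the formula in time $2^{o(\sigma)}$.

For (c), take the least $n\ge105\sigma$ for which $\Delta(n)$ and $\rho(n)$ satisfy (3). Either $n=105\sigma$, or (3) fails at $n-1$. In both cases $\log n=o(\sigma)$, in the second by the growth assumption. Finding $n$, building the instance, and running a polynomial algorithm would take time $n^{O(1)}=2^{o(\sigma)}$. ■

Since $\lambda\le k\Delta/n$ when at most $k$ nodes fail, Theorems 2 and 3 combine as follows.

**Corollary 1.** *Fix $k\ge1$, and consider node invariant PSPPs with at most $k$ failures, $n\ge4k$, and lengths in $[1,\Delta(n)]$.*

- *The problem is polynomial if $\Delta(n)=O(n\log n)$. Under ETH, it is not polynomial if $\Delta(n)/(n\log n)\to\infty$.*
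- *The ratio $1+\Delta(n)/(n\log n)$ is achievable in polynomial time. Under ETH, no ratio $\rho(n)=o(\Delta(n)/(n\log n))$ is.*

## 3. A PRIORI ROUTES WITH REPETITIONS

### 3.1. Introduction

We now allow every route. For a bounded number of failures, this removes the difficulty found in Section 2 (see the remark after Lemma 3). For independent failures, it has the opposite effect: the recognition problem for paths is in NP, by (1), while the one for routes is PSPACE-complete.

PSPACE-completeness is known for the stochastic Canadian traveler problem [6], whose solutions are policies that branch on what the traveler observes. Here a solution is a single sequence fixed in advance. The difficulty comes from the fact that the best sequence may be extremely long.

### 3.2. Notation and Assumptions

Except in Section 3.3, which applies to any law, each white node works independently with a fixed rational probability $p\in(0,1)$. We put $q=1-p$. Lengths are written in binary, and we no longer assume $\varepsilon\le1/4$.

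*PSPP WITH REPETITIONS (RPSPP)*

Instance: A network as in Section 2.2 and a rational bound $B$.

Question: Is there a route $c$ with $E[L_c]\le B$?

### 3.3. An Additive Form of the Expected Length

For a route $(v_0,\dots,v_r)$, let $\pi_j$ list the distinct nodes among $v_0,\dots,v_j$ in order of their latest occurrence, the most recent first. This is the familiar move-to-front list: $\pi_{j+1}$ is obtained by putting $v_{j+1}$ at the front of $\pi_j$ and deleting its earlier copy, if any. The last entry is always $s$. For a list $\pi=(u_1,\dots,u_l)$ and a node $v$, define
$$\varphi(\pi,v)=\sum_{i=1}^l d(u_i,v)\Pr(u_i,v\text{ work and }u_1,\dots,u_{i-1}\text{ fail}).\tag{4}$$

**Lemma 3.** *For every route, $E[L_c]=\sum_{j=0}^{r-1}\varphi(\pi_j,v_{j+1})$. Moreover, there is an optimal route with at most $3\,|N|!$ entries.*

*Proof.* If $v_{j+1}$ works, the traveler reaches it from the first working node of $\pi_j$. This gives the formula.

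If $\pi_i=\pi_j$ with $i<j$, deleting the entries $v_{i+1},\dots,v_j$ removes nonnegative terms from the sum and leaves the others unchanged. We may therefore restrict attention to routes whose lists are all different, and there are at most $3\,|N|!$ lists. ■

**Remark.** If at most $k$ nodes fail, only the first $k+1$ entries of each list matter. For fixed $k$, an optimal route is then a shortest path in a network with $O(|N|^{k+2})$ arcs. This is essentially the construction of [11], with the last $k+1$ distinct nodes in place of the last $k+1$ entries.

### 3.4. The Complexity of Independent Failures

#### 3.4.1. A Network That Simulates Rerouting

We reduce from the following problem.

*SHORTEST PATH REROUTING*

Instance: An unweighted undirected graph $\Gamma$ with $\nu$ vertices, and two shortest paths $P,Q$ between vertices $a$ and $b$.

Question: Is there a sequence of shortest $a$–$b$ paths from $P$ to $Q$ in which each step changes one vertex?

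Such a sequence is called a *rerouting sequence*. Bonsma [3] proved the problem PSPACE-complete. Kamiński, Medvedev, and Milanič [12, Theorem 1] constructed arbitrarily large instances in which a rerouting sequence exists and every such sequence has $2^{\Omega(\nu)}$ steps.

We identify a shortest path with the set of its $g$ interior vertices. We may assume $g\ge2$ and $P\ne Q$, the other cases being trivial. Let $X$ be the set of vertices interior to some shortest $a$–$b$ path, divided into layers by distance from $a$. Two vertices of $X$ are *compatible* if their layers differ by at least 2, or if their layers differ by 1 and they are adjacent in $\Gamma$. A *clique* is a set of pairwise compatible vertices. As in [12], a clique has at most $g$ elements, and the cliques with $g$ elements are exactly the shortest paths.

Let $R$ be a positive integer, to be chosen later. The black nodes of our network are $s$ and $t$. For each $x\in X$ there are $R$ white nodes, said to lie *over* $x$. The following pairs have length 1 in both directions:

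- two white nodes over the same vertex or over compatible vertices;
- $s$ and a node over a vertex of $P$;
- $t$ and a node over a vertex of $Q$.

All other pairs, including $(s,t)$, have length
$$\Delta=\lceil q^{-(g-1)R}\rceil,\qquad\text{so that}\qquad 1\le\Delta\,q^{(g-1)R}\le2.\tag{5}$$
We call $u$ and $v$ *close* if $d(u,v)\le1$. Note that $R\le n\le\nu R$.

**Lemma 4.** *If a rerouting sequence exists, then $\mathrm{OPT}_{\rm route}\le U$, where $U=2^{2\nu+1}\nu R$.*

*Proof.* Let $P=P_0,\dots,P_\tau=Q$ be a shortest rerouting sequence, so that $1\le\tau<2^\nu$. Between $s$ and $t$, the route consists of rounds $0,\dots,\tau$. Round 0 lists the nodes over $P_0$. Round $i\ge1$ lists first the $(g-1)R$ nodes over $P_{i-1}\cap P_i$, and then the $R$ nodes over $P_i\setminus P_{i-1}$. The route has at most $(\tau+1)gR+1\le2^\nu\nu R$ arcs.

Suppose that, for every $i\ge1$, some node over $P_{i-1}\cap P_i$ works. Every round then has a working entry, and the first working entry of round $i\ge1$ lies over $P_{i-1}$. Each move therefore joins $s$ to a node over $P$, or two nodes over one $P_i$, or a node over $Q$ to $t$. All these pairs are close.

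The supposition fails with probability at most $\tau q^{(g-1)R}$. By (5),
$$E[L_c]\le2^\nu\nu R\,\bigl(1+\tau\Delta q^{(g-1)R}\bigr)\le2^\nu\nu R\,(1+2\tau)\le U.\qquad■$$

**Lemma 5.** *If a route $c=(v_0,\dots,v_r)$ has $E[L_c]<p^2q^{-R}$, then there is a rerouting sequence with at most $r$ steps.*

*Proof.* Put $K=(g-2)R+1$. We first observe:

(∗) If $v_{j+1}$ is not among the first $K$ entries of $\pi_j$, then it is close to each of them.

(For a list with fewer than $K$ entries, this refers to the whole list.) Indeed, suppose that $v_{j+1}$ is not close to the $i$th entry, $i\le K$. The first $i-1$ entries are white, and they differ from both nodes. The $i$th term of (4) is then at least $\Delta p^2q^{K-1}$, which is at least $p^2q^{-R}$ by (5). By Lemma 3, this contradicts the hypothesis.

Since $t$ is not close to $s$, (∗) shows that the route contains at least $K$ distinct white nodes. Let $j_0$ be the first position at which $K$ of them have appeared. For $j_0\le j\le r-1$, let $S_j$ be the set of the first $K$ entries of $\pi_j$. These are all white. Let $Y_j\subseteq X$ be the set of vertices over which they lie. As $K>(g-2)R$, we have $|Y_j|\ge g-1$.

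We now apply (∗) in three places.

1. At its first appearance, each node of $S_{j_0}$ is close to $s$ and to all earlier nodes. Thus the nodes of $S_{j_0}$ are pairwise close, and $Y_{j_0}\subseteq P$.
2. Let $j_0\le j\le r-2$. Either $v_{j+1}\in S_j$, or $v_{j+1}$ is close to every node of $S_j$. In both cases $S_{j+1}\subseteq S_j\cup\{v_{j+1}\}$. By induction, the nodes of $S_j\cup S_{j+1}$ are pairwise close, so $Y_j\cup Y_{j+1}$ is a clique.
3. The node $t$ is close to every node of $S_{r-1}$, so $Y_{r-1}\subseteq Q$.

Consequently,
$$P,\quad Y_{j_0}\cup Y_{j_0+1},\quad\dots,\quad Y_{r-2}\cup Y_{r-1},\quad Q$$
is a sequence of at most $r$ cliques in which consecutive members share at least $g-1$ vertices. A member with only $g-1$ vertices is contained in both of its neighbors, and deleting it preserves this property. After all such deletions, the members are shortest paths, and consecutive ones differ in at most one vertex. ■

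#### 3.4.2. Consequences

**Theorem 4.** *Fix a rational $p\in(0,1)$, and let the white nodes work independently with probability $p$. The following hold even when $m=2$ and the lengths are symmetric with values in $\{1,\Delta\}$, where $\Delta$ is written in binary.*

*(a) RPSPP is PSPACE-complete.*

*(b) For every fixed $\delta\in(0,1)$, it is PSPACE-hard to approximate $\mathrm{OPT}_{\rm route}$ within a factor $2^{n^{1-\delta}}$.*

*(c) There are a constant $\gamma>0$ and instances with $n$ arbitrarily large in which every route of expected length at most $2^{\gamma\sqrt n}\,\mathrm{OPT}_{\rm route}$ has at least $2^{\gamma\sqrt n}$ entries.*

*Proof.* For membership in PSPACE, guess a route one entry at a time. Keep only the current list, a counter bounded by $3\,|N|!$, and the partial sum in Lemma 3. All terms (4) have a common denominator of polynomial size, so polynomial space suffices. Savitch's theorem, NPSPACE = PSPACE [15], removes the guessing.

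If $R\ge C\nu$, then $U\le2^{2R/C+1}R^2$. Hence, for a sufficiently large integer $C$ depending only on $p$,
$$q^{-R/2}\,U<p^2q^{-R}\qquad\text{whenever }R\ge C\nu.\tag{6}$$
By Lemmas 4 and 5, $\mathrm{OPT}_{\rm route}\le U$ if a rerouting sequence exists, and $\mathrm{OPT}_{\rm route}>q^{-R/2}U$ otherwise. The network is built in time polynomial in $\nu$ and $R$. Taking $R=C\nu$ and $B=U$ proves (a).

For (b), take $R=(C\nu)^{\lceil1/\delta\rceil}$. Then $n\le\nu R\le R^{1+\delta}$, so $n^{1-\delta}\le R^{1-\delta^2}$. After enlarging $C$ according to $\delta$, we have $2^{n^{1-\delta}}\le q^{-R/2}$. An approximation within this factor separates the two cases.

For (c), use the instances of [12] with $R=C\nu$, so that $C\nu\le n\le C\nu^2$. By Lemma 4 and (6), every route within a factor $q^{-R/2}$ of the optimum satisfies the hypothesis of Lemma 5. It therefore has $2^{\Omega(\nu)}$ entries. Both this number and $q^{-R/2}$ are $2^{\Omega(\sqrt n)}$. ■

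**Remarks:**

1. The factor in (b) is close to best possible. All white nodes fail with probability $q^n$, so a shortest path through black nodes only is within a factor $q^{-n}=2^{O(n)}$ of $\mathrm{OPT}_{\rm route}$.
2. Large lengths are needed. Each pair of consecutive entries contributes at least $p^2$ to (1), and the route $(s,t)$ costs at most $\Delta$. An optimal route thus has at most $\Delta/p^2$ arcs, and RPSPP is in NP when $\Delta$ is polynomially bounded.

## 4. CONCLUSION AND DISCUSSION

In a deterministic network with positive lengths, it makes no difference whether a path may repeat a node. Once nodes fail, the two conventions give different problems, and which one is easier depends on the law. With a bounded number of failures, routes can be optimized in polynomial time, while paths are NP-hard even to approximate. With independent failures, the path problem is in NP, while the route problem is PSPACE-complete.

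For paths with a bounded number of failures, the difficulty is governed by $\lambda$, the failure probability of a node times the ratio of the longest arc to the shortest. Under ETH, the order of the exponent is settled for exact and approximate solution alike. This bears on the modeling method of [11], in which an incomplete network is completed with the help of a large penalty $M$. By Corollary 1, the problem stays polynomial as long as $M$ and the other lengths are $O(n\log n)$ times the shortest length. Under ETH, this range cannot be enlarged for general networks.

The results also change a comparison made in [11], where a single failure appeared to make the spanning tree problem hard and to leave the shortest path problem easy. Both are NP-hard, and the tree problem is much the easier to approximate. By Theorem 4 of [11], with at most one absent node and $n\ge3$, each edge of a tree is retained with probability at least $1-1/n$. For nonnegative weights, an ordinary minimum spanning tree is therefore within a factor $n/(n-1)$ of the optimum. For paths, Theorem 3 excludes even exponential factors unless P = NP.

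One quantitative question remains open. For fixed $p$ and $m=2$, the number of entries that an optimal route may require lies between $2^{\Omega(\sqrt n)}$ (Theorem 4) and $2^{O(n\log n)}$ (Lemma 3). We do not know its true order.
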